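# The $H^{3/2}$ Barrier in Imitation Learning, by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider imitation learning in episodic Markov decision processes (MDPs) of horizon $H$, where the learner knows the transitions and sees $N$ trajectories of a deterministic expert. Rajaraman et al. (2021a) proved that, already on three states, every learner has suboptimality $\Omega(H^{3/2}/N)$ with constant probability on some instance. We give a short, self-contained proof. In our instance the expert's value depends on its actions only through a single count, so the theorem follows from the size of the largest binomial probability. The proof also removes the assumption $N\ge 6H$. We then give a short proof of the main positive result of that paper, that the expert's probability of visiting a given state can be reproduced with bias $O(1/N)$. The same identity extends the $\widetilde O(1/N)$ rate for optimal experts with terminal rewards from three states to any fixed number.

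## 1 Introduction

In imitation learning (IL), a learner tries to perform as well as an expert after watching it act, without ever seeing a reward. An early mistake can be costly for the rest of the episode, so a basic question is how the loss grows with the episode length.

An episodic MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial distribution $\rho$, transitions $P_t(\cdot\mid s,a)$ and rewards $\mathbf r_t(s,a)\in[0,1]$. The value of a policy $\pi$ is

$$J_{\mathbf r}(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^H\mathbf r_t(s_t,a_t)\Big].$$

We work in the *known-transition* setting. The learner receives $\rho$, $P$ and a dataset $D$ of $N$ independent state-action trajectories of a deterministic expert $\pi^*=(\pi_1^*,\dots,\pi_H^*)$. It may use its own randomness, and it returns a policy $\widehat\pi$. Its *suboptimality* is the random variable $J_{\mathbf r}(\pi^*)-J_{\mathbf r}(\widehat\pi)$.

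Without knowledge of the transitions, the minimax rate is $|\mathcal S|H^2/N$. With it, the algorithm Mimic-MD achieves $O(|\mathcal S|H^{3/2}/N)$ (Rajaraman et al., 2020). The main theorem of Rajaraman et al. (2021a, Theorem 3) says that the exponent $3/2$ cannot be improved. Their algorithm Mimic-Mixture shows that one can nevertheless do better in some cases when the expert is optimal. The proofs of these results raise two questions.

1. The intuition for the lower bound is that a sum of about $H$ unseen coin tosses cannot be predicted to within $\sqrt H$. Is there an instance on which this is the entire argument?
2. Mimic-Mixture depends on coefficients built by a long induction over groups of trajectories. Can an explicit formula replace them?

### Main Contributions

**(i) The lower bound (Theorem 1).** In the original instance, the value is a sum of random bits with unequal weights. Its analysis takes seven lemmas. They identify the posterior, compare two posterior samples, solve recurrences for the state marginals, and apply a fourth-moment argument and then a second-moment argument. We change the instance so that the value is a function of the number of ones, with a one-line formula. The only probabilistic inequalities left are a union bound, Markov's inequality and a bound on the middle binomial coefficient. The result holds for all $H\ge2$ and $N\ge1$.

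**(ii) Matching a single state (Theorem 2).** We reprove Theorem 5 of Rajaraman et al. (2021a). A product of ratios of value functions replaces their inductive construction, and Poissonization is not needed.

**(iii) Optimal experts (Theorem 3).** The same product proves their Corollary 1 for any fixed number of states.

The proof of (i), in Section 3.1 and Appendix A.1, is independent of the rest of this paper. We do not revisit their results specific to two or four states.

## 2 Related work

Ross and Bagnell (2010) exhibited quadratic error compounding for behavior cloning, and Rajaraman et al. (2020) developed the tabular minimax theory. Later work treats recoverability and function approximation (Rajaraman et al., 2021b), distribution matching on structured MDPs (Xu et al., 2022), and general policy classes (Foster et al., 2024). We know of no proof of the results in (i) and (ii) simpler than the original ones.

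The closest work is Rajaraman et al. (2021a), and we keep several of its ideas. For the lower bound, these are a rarely visited decision state, uniformly random expert actions, and the exchange of $\mathbf r$ with $1-\mathbf r$. For a single state, they are mixing two extremal policies and thinning the data with ordered unbiased estimators.

The other devices are classical. The random ordering in Remark 1 comes from Lubell's (1966) proof of Sperner's theorem, which Erdős (1945) had applied to anti-concentration. Lemma 1 is a discrete multiplicative decomposition in the spirit of Itô and Watanabe (1965). Stopping at the first accepted trial goes back to von Neumann (1951) and underlies the two-coin algorithm of Gonçalves et al. (2017). The minimax program in Theorem 3 follows Syed and Schapire (2007). Joshi et al. (2025) obtained the analogous fast rate for finite reward classes in contextual bandits.

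## 3 Minimax bounds for an arbitrary expert

We first recall the upper bound that is to be matched. It is due to Rajaraman et al. (2020), with the linear programming formulation from Rajaraman et al. (2021a). Appendix A.2 includes their argument for completeness.

**Proposition 1.** *For $N\ge2$, a linear program of size polynomial in $|\mathcal S|,|\mathcal A|,H$ yields a policy $\widehat\pi$ with*

$$\mathbb E\,\big|J_{\mathbf r}(\pi^*)-J_{\mathbf r}(\widehat\pi)\big|\lesssim\min\Big\{\frac{|\mathcal S|H^{3/2}}{N},\ H\sqrt{\frac{|\mathcal S|}{N}}\Big\}.$$

On three states, this is sharp in both $H$ and $N$.

**Theorem 1.** *Let $H\ge2$ and $N\ge1$. For every learner there are an MDP with three states and two actions, and a deterministic expert, such that*

$$\Pr\left(J_{\mathbf r}(\pi^*)-J_{\mathbf r}(\widehat\pi)\ge\frac{H\sqrt{\min\{H,N\}}}{128\,N}\right)\ge\frac1{16}.$$

*The probability is over the dataset and the learner's randomness.*

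For $N\ge H$ the threshold is $H^{3/2}/(128N)$. Theorem 1 therefore contains Theorem 3 of Rajaraman et al. (2021a), which assumes $N\ge\max\{7,6H\}$. Adding unreachable states covers every $|\mathcal S|\ge3$. Our transitions are time-invariant, and Remark 1 shows that the reward can be too.

### 3.1 The 3-state exit MDP

Set

$$p=\frac1{4N},\qquad n=\min\{\lfloor H/2\rfloor,\,N\}.$$

The states are $\mathsf{idle}$, $\mathsf{door}$ and $\mathsf{out}$, and the actions are $0$ and $1$. The initial distribution $\rho$ puts mass $p$ on $\mathsf{door}$ and $1-p$ on $\mathsf{idle}$. The transitions are as follows.

| State | Action | Next state |
|---|---|---|
| $\mathsf{idle}$ | either | a fresh draw from $\rho$ |
| $\mathsf{door}$ | $0$ | a fresh draw from $\rho$ |
| $\mathsf{door}$ | $1$ | $\mathsf{out}$ |
| $\mathsf{out}$ | either | $\mathsf{out}$ |

The reward is $\mathbf r_t(s,a)=\mathbf 1\{t>n,\ s\ne\mathsf{out}\}$. For $u\in\{0,1\}^n$, the expert $\pi^u$ plays $u_t$ at the door at each time $t\le n$, and plays $0$ in all other situations.

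An expert that is still inside at time $t\le n$ leaves with probability $pu_t$. Writing $|u|=\sum_tu_t$, we get

$$J_{\mathbf r}(\pi^u)=(H-n)(1-p)^{|u|}.\tag{1}$$

Raising the count from $j<n$ to $j+1$ lowers the value by

$$(H-n)\,p\,(1-p)^j\ \ge\ \frac H2\,p\,(1-np)\ \ge\ \frac{3H}{32N}=:\Delta.\tag{2}$$

To match the expert's value, the learner must thus guess $|u|$, and each unit of error costs $\Delta$. The dataset typically misses most of the $n$ bits, so the guess is off by about $\sqrt n$. Appendix A.1 supplies the constants.

## 4 Known transitions and an optimal expert

The suboptimality against an optimal expert is nonnegative, so a small expectation already makes it small with good probability. This is the reason to look for learners with small bias.

Fix a time $T\le H$ and, independently of $D$, a set $\mathcal S_0$ of time-state pairs at which the expert's action is given. Call an action *allowed* at $(t,s)$ if $(t,s)\notin\mathcal S_0$ or if it is the expert's action there. Let $\Pi_{\rm mimic}(\mathcal S_0)$ be the set of policies that use only allowed actions.

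For $g:\mathcal S\to[0,1]$, let $v(g)$ be the minimum of $\mathbb E_\pi g(s_T)$ over this set. Dynamic programming gives $v(g)=\mathbb E_\rho V_1(s_1)$, where

$$V_T=g,\qquad Q_t(s,a)=\sum_{s'}P_t(s'\mid s,a)V_{t+1}(s'),\qquad V_t(s)=\min_{a\text{ allowed}}Q_t(s,a).$$

With the convention $0/0=0$, give each trajectory the weight

$$W_g=g(s_T)\prod_{t<T}\frac{V_t(s_t)}{Q_t(s_t,a_t)}.$$

**Lemma 1.** *Under every $\pi\in\Pi_{\rm mimic}(\mathcal S_0)$, we have $0\le W_g\le g(s_T)$ and $\mathbb E_\pi W_g=v(g)$.*

The learner can compute $W_g$ from a trajectory without knowing which policy produced it.

### 4.1 Matching one state with the first surviving trajectory

Fix a target state $s^*$ and let $g$ be its indicator.

**Algorithm 1.**

1. Compute policies $\pi^{\rm L},\pi^{\rm S}\in\Pi_{\rm mimic}(\mathcal S_0)$ that respectively maximize and minimize $\Pr_\pi(s_T=s^*)$.
2. Discard each trajectory of $D$ independently with probability $W_g+W_{1-g}$.
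3. If the first surviving trajectory has $s_T=s^*$, return $\pi^{\rm L}$. Otherwise, or if none survives, return $\pi^{\rm S}$.

The algorithm runs in polynomial time. By Lemma 1, the probability in step 2 lies in $[0,1]$.

**Theorem 2.** *For every MDP, expert, set $\mathcal S_0$ and target $(T,s^*)$, Algorithm 1 returns $\widehat\pi\in\Pi_{\rm mimic}(\mathcal S_0)$ with*

$$\Big|\mathbb E\big[\Pr\nolimits_{\widehat\pi}(s_T=s^*)\big]-\Pr\nolimits_{\pi^*}(s_T=s^*)\Big|\le\frac1{eN}.$$

### 4.2 Terminal rewards on any number of states

By Lemma 1, $g(s_T)-W_g$ is a $[0,1]$-valued unbiased estimate of the expert's excess cost under $g$. Such estimates are accurate when their mean is small, which gives the following result.

**Theorem 3.** *Suppose that $\mathbf r_t\equiv0$ for $t<H$ and that $\pi^*$ is optimal for $\mathbf r$. There is a learner, running in time polynomial in $(N+1)^{|\mathcal S|}$, $|\mathcal A|$ and $H$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

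$$J_{\mathbf r}(\pi^*)-J_{\mathbf r}(\widehat\pi)\le\frac{12\big(|\mathcal S|\log(N+1)+\log(3/\delta)\big)}{N}.$$

For $|\mathcal S|=3$, this recovers Corollary 1 of Rajaraman et al. (2021a). Remark 2 shows that the optimality assumption cannot be dropped.

## 5 Future work

Theorem 1 determines the dependence on $H$ and $N$, but not on $|\mathcal S|$. Theorem 2 treats one state at a time, so it does not settle the question of Rajaraman et al. (2021a) about matching all states at once. It would also be useful to obtain Theorem 3 in time polynomial in $|\mathcal S|$.

## Appendix A

### A.1 Proof of Theorem 1

We use the elementary bound

$$\max_j\ 2^{-M}\binom Mj\le\frac1{\sqrt{M+1}}.\tag{3}$$

Indeed, for $M\in\{2\ell-1,2\ell\}$ the maximum is $\prod_{i=1}^\ell\frac{2i-1}{2i}$, whose square is at most $\prod_{i=1}^\ell\frac{2i-1}{2i}\cdot\frac{2i}{2i+1}=\frac1{2\ell+1}$.

Take the MDP of Section 3.1 and the expert $\pi^u$, with $u$ uniform on $\{0,1\}^n$.

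**Many bits are hidden.** Generate the dataset from an $N\times H$ array of independent draws from $\rho$, independent of $u$. At time $t$, trajectory $i$ is in the state given by entry $(i,t)$, unless it has already left. Call a time $t\le n$ *hidden* if column $t$ contains no $\mathsf{door}$, and let $M$ be the number of hidden times. Each time fails to be hidden with probability at most $Np=1/4$. Markov's inequality applied to $n-M$ gives

$$\Pr(M>n/2)\ge\tfrac12.$$

**Their count cannot be guessed.** Condition on an array with $M>n/2$, on the bits $u_t$ at times that are not hidden, and on the learner's randomness. This fixes the dataset, and hence the number $J_{\mathbf r}(\widehat\pi)$. The hidden bits remain independent and fair, so $|u|$ is a constant plus a $\mathrm{Bin}(M,1/2)$ variable. By (1)–(3), the possible values of $J_{\mathbf r}(\pi^u)$ are at least $\Delta$ apart, and each has probability at most $1/\sqrt{M+1}$.

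Let $k=\lfloor\sqrt{(M+1)/2}\rfloor\ge1$. The open interval of length $k\Delta$ centered at $J_{\mathbf r}(\widehat\pi)$ contains at most $k$ of these values. Its conditional probability is therefore at most $k/\sqrt{M+1}\le1/\sqrt2<3/4$.

Since $M+1>n/2+1\ge\min\{H,N\}/4$, we have $k\ge\frac12\sqrt{(M+1)/2}\ge\frac16\sqrt{\min\{H,N\}}$. The interval thus has radius at least

$$\varepsilon:=\frac{\Delta\sqrt{\min\{H,N\}}}{12}=\frac{H\sqrt{\min\{H,N\}}}{128N}.$$

Removing the conditioning gives

$$\Pr\big(|J_{\mathbf r}(\pi^u)-J_{\mathbf r}(\widehat\pi)|\ge\varepsilon\big)\ge\tfrac12\cdot\tfrac14=\tfrac18.$$

**Choosing the instance.** By averaging, the last inequality holds for some fixed $u$. For this $u$, a deviation of at least $\varepsilon$ in one of the two directions has probability at least $1/16$. Replacing $\mathbf r$ by $1-\mathbf r$ negates the suboptimality and changes nothing that the learner sees. One of these two rewards therefore satisfies the theorem. ∎

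**Remark 1 (time-invariant rewards).** The theorem holds with the same constants if we start from $\mathbf r_t(s,a)=\mathbf 1\{s\ne\mathsf{out}\}$. This adds $\sum_{t\le n}(1-p)^{u_1+\dots+u_{t-1}}$ to (1), so changing any bit from $0$ to $1$ still lowers the value by at least $\Delta$. Generate the hidden bits by ordering the hidden times uniformly at random and setting exactly the first $K$ bits to $1$, where $K\sim\mathrm{Bin}(M,1/2)$ is independent of the order. The resulting bits are independent and fair. After we also condition on the order, the value is a function of $K$ with gaps of at least $\Delta$. The rest of the proof is unchanged.

**Remark 2 (terminal rewards).** If the reward, or its complement, is paid only at time $H$, the factor $H-n$ in (1) becomes $1$. The same proof with $\Delta=3/(16N)$ gives suboptimality at least $\sqrt{\min\{H,N\}}/(64N)$ with probability at least $1/16$.

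### A.2 Proof of Proposition 1

Take disjoint parts $D_1,D_2$ of $D$, each of size $m=\lfloor N/2\rfloor$. Let $f_t^\pi$ be the law of $(s_t,a_t)$ under $\pi$. Write $f_t^{\pi^*}=b_t+h_t$, where $b_t$ is the contribution of trajectories in which each $s_j$ with $j\le t$ appears at time $j$ in $D_1$. The learner computes $b_t$ exactly by forward recursion. It estimates $h_t$ by the corresponding empirical frequencies $\widehat h_t$ in $D_2$.

A union bound and the inequality $x(1-x)^m\le1/m$ give $\mathbb E\|h_t\|_1\le\min\{1,H|\mathcal S|/m\}$. The expert is deterministic, so $h_t$ has at most $|\mathcal S|$ nonzero entries. Given $D_1$, each $\widehat h_t(s,a)$ is unbiased with variance at most $h_t(s,a)/m$. By Cauchy–Schwarz,

$$\mathbb E\|\widehat h_t-h_t\|_1\le\sqrt{\frac{|\mathcal S|\,\mathbb E\|h_t\|_1}{m}}\le\min\Big\{\sqrt{\frac{|\mathcal S|}m},\ \frac{|\mathcal S|\sqrt H}m\Big\}.$$

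Let $\widehat\pi$ minimize $\sum_t\|f_t^\pi-b_t-\widehat h_t\|_1$ among policies that agree with $D_1$. This is a linear program in the occupancy measures $f_t^\pi$. Since $\pi^*$ is feasible, the triangle inequality gives

$$|J_{\mathbf r}(\pi^*)-J_{\mathbf r}(\widehat\pi)|\le\sum_t\|f_t^{\pi^*}-f_t^{\widehat\pi}\|_1\le2\sum_t\|\widehat h_t-h_t\|_1.$$

Taking expectations completes the proof. ∎

### A.3 Proof of Lemma 1

Let $R_t=V_t(s_t)/Q_t(s_t,a_t)$. The action $a_t$ is allowed, so $0\le V_t(s_t)\le Q_t(s_t,a_t)$. Hence $R_t\in[0,1]$, which gives $0\le W_g\le g(s_T)$. Moreover,

$$\mathbb E_\pi\big[R_tV_{t+1}(s_{t+1})\mid s_1,a_1,\dots,s_t,a_t\big]=R_tQ_t(s_t,a_t)=V_t(s_t),$$

including when $Q_t(s_t,a_t)=0$. Thus $R_1\cdots R_{t-1}V_t(s_t)$ has the same mean for all $t\le T$. It equals $V_1(s_1)$ at $t=1$ and $W_g$ at $t=T$. ∎

### A.4 Proof of Theorem 2

Let $q^{\rm S}\le q^*\le q^{\rm L}$ be the probabilities of $s_T=s^*$ under $\pi^{\rm S}$, $\pi^*$ and $\pi^{\rm L}$. Then $v(g)=q^{\rm S}$ and $v(1-g)=1-q^{\rm L}$.

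The weight $W_g$ vanishes when the target is missed, and $W_{1-g}$ vanishes when it is hit. By Lemma 1, each expert trajectory satisfies

$$\Pr(\text{survives and hits})=\mathbb E[g(s_T)-W_g]=q^*-q^{\rm S},$$

$$\Pr(\text{survives})=\mathbb E[1-W_g-W_{1-g}]=q^{\rm L}-q^{\rm S}=:d.$$

The algorithm therefore returns $\pi^{\rm L}$ with probability $(q^*-q^{\rm S})\sum_{i=0}^{N-1}(1-d)^i$, and

$$\mathbb E\big[\Pr\nolimits_{\widehat\pi}(s_T=s^*)\big]=q^{\rm S}+d\,(q^*-q^{\rm S})\sum_{i=0}^{N-1}(1-d)^i=q^*-(q^*-q^{\rm S})(1-d)^N.$$

Finally, $0\le(q^*-q^{\rm S})(1-d)^N\le de^{-Nd}\le1/(eN)$. ∎

### A.5 Proof of Theorem 3

Take $T=H$ and $\mathcal S_0=\emptyset$. Let $G=\{0,1/N,\dots,1\}^{\mathcal S}$ and $L=\log(3|G|/\delta)\ge1$. For $g\in G$, let $\widehat\mu_g$ be the average of $g(s_H)-W_g$ over $D$. By Lemma 1, this is an average of independent $[0,1]$-valued variables with mean $\mu_g=\mathbb E_{\pi^*}g(s_H)-v(g)$.

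**The learner.** Before time $H$, follow a policy that minimizes

$$\max_{g\in G}\big\{\mathbb E_\pi g(s_H)-v(g)-2\widehat\mu_g\big\}.\tag{4}$$

This is a linear program in the occupancy measures with $|G|$ additional constraints. At time $H$, copy the expert at the states seen at that time in $D$, and act arbitrarily elsewhere.

**Concentration.** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\mathbb Ee^{N\widehat\mu_g}\le e^{2N\mu_g}$ and $\mathbb Ee^{-N\widehat\mu_g}\le e^{-N\mu_g/2}$. By Markov's inequality, each of the bounds

$$\widehat\mu_g\le2\mu_g+L/N,\qquad\mu_g\le2\widehat\mu_g+2L/N\tag{5}$$

fails with probability at most $e^{-L}$. Also, a fixed set of terminal states with expert probability above $L/N$ is missed by $D$ with probability at most $e^{-L}$. There are at most $2^{|\mathcal S|}\le|G|$ such sets.

So with probability at least $1-\delta$, the bounds (5) hold for all $g\in G$ and the unseen terminal states have expert probability at most $L/N$. We work on this event. The expert makes (4) at most $2L/N$, so for every $g\in G$,

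$$\mathbb E_{\widehat\pi}g(s_H)\le v(g)+2\widehat\mu_g+\frac{2L}N\le4\,\mathbb E_{\pi^*}g(s_H)-3v(g)+\frac{4L}N.\tag{6}$$

**The true reward.** Put $c(s)=1-\mathbf r_H(s,\pi_H^*(s))$. Any policy can be changed to use $\pi_H^*$ at its last step, so optimality of the expert gives

$$v(c)=\mathbb E_{\pi^*}c(s_H)=1-J_{\mathbf r}(\pi^*).$$

Let $g\in G$ equal $c$ rounded up on the seen terminal states, and $1$ on the others. Then $v(g)\ge v(c)$ and $\mathbb E_{\pi^*}g(s_H)\le v(c)+(L+1)/N$. By the learner's rule at time $H$ and (6),

$$1-J_{\mathbf r}(\widehat\pi)\le\mathbb E_{\widehat\pi}g(s_H)\le v(c)+\frac{8L+4}N\le1-J_{\mathbf r}(\pi^*)+\frac{12L}N.$$

Since $L=|\mathcal S|\log(N+1)+\log(3/\delta)$, this is the claimed bound. ∎
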